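# Exact Steepest Descent for Convex Functions: Conjugacy, Local Criteria, and a Characterization of the L♮ Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura (2006) showed that Murota's steepest descent algorithm minimizes an L♮-convex function in the fewest iterations that its neighborhood allows. We ask for which convex functions on $\mathbf R^n$, and for which neighborhoods, such a theorem holds. Call a function *exact* for a convex body $B$ if, for all linear perturbations, centers and step lengths, two successive descent steps are as good as the best single step of their combined length. We prove three results.

1. A closed proper convex function is exact for $B$ if and only if its conjugate is exact for the reflected polar of $B$.
2. When $B$ is a polytope, exactness is equivalent to a local condition, both for locally polyhedral functions and for $C^2$ functions with positive definite Hessians.
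3. When $B$ is the unit ball of a norm, all sums of distance functions and ball constraints are exact if and only if $B$ is linearly equivalent to Murota's neighborhood, the cube, or the three-dimensional octahedron.

## 1 Introduction

Murota's steepest descent algorithm [10] for L♮-convex functions [2] moves from an integer vector $p$ to the best vector of the form $p\pm\chi_X$. Shioura [15] determined its number of iterations, and proved that no other sequence of such moves reaches a minimizer sooner; see also [6, 11].

Analogous theorems were later obtained for M-convex functions [16], discrete midpoint convex functions [8], directed discrete midpoint convex functions [17], and quasi L♮-convex functions [12]. A version in real variables is studied in [3]. Each of these results starts from a given class of functions and a given neighborhood, and uses the defining inequalities of that class.

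Here we go in the opposite direction. We take the optimality of steepest descent as the hypothesis, and ask what it forces on the function and on the neighborhood. No coordinate system, lattice or order is given in advance.

### 1.1 Steepest Descent and Exactness

Let $B\subseteq\mathbf R^n$ be a compact convex set with the origin in its interior, and let $B^\circ$ be its polar. Put
$$\|d\|=\min\{r\ge0\mid d\in rB\},\qquad \|w\|_*=\max\{\langle w,d\rangle\mid d\in B\}.$$
We do not assume $B=-B$ unless we say so. A set $p+rB$ is called a *ball*.

Throughout, $g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is a closed proper convex function, $g^*$ is its conjugate, and $g_c=g-\langle c,\cdot\rangle$. The indicator function of a set $C$ is $\delta_C$. We refer to [14] for standard convex analysis.

**Steepest descent with neighborhood $B$ and step length $r$**
S0: Choose $p\in\operatorname{dom}g$.
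S1: Compute a minimizer $x$ of $g$ on $p+rB$.
S2: If $g(x)=g(p)$, output $p$.
S3: Otherwise replace $p$ by $x$ and return to S1.

Define
$$m_c(p,r)=\min\{g_c(x)\mid x\in p+rB\}.$$
This value is convex in $(p,r)$, continuous in $c$, and jointly lower semicontinuous. We say that $g$ is **$B$-exact** if
$$m_c(x,s)=m_c(p,r+s)\tag{1}$$
for all $c,p\in\mathbf R^n$, all $r,s>0$ with $m_c(p,r)<+\infty$, and every minimizer $x$ of $g_c$ on $p+rB$. The center $p$ need not lie in $\operatorname{dom}g$.

The inequality "$\ge$" in (1) always holds. Exactness is preserved when $g$ is translated, dilated, or multiplied by a positive number.

If $g$ is $B$-exact, then by induction the $k$-th iterate from $p^\circ$ minimizes $g$ on $p^\circ+krB$. Hence the algorithm reaches every attainable target value in the least possible number of moves. In particular, it reaches a minimizer, if one exists, after exactly $\lceil\mu/r\rceil$ moves, where $\mu=\min\{\|q-p^\circ\|\mid q\in\arg\min g\}$.

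Convexity alone does not suffice. Take $B=[-1,1]^2$, $r=1$ and $g(x)=3|x_1-2x_2|+|x_1|$. The vector $(3k,3k)$ is at distance $3k$ from the minimizer, but the algorithm makes $5k$ moves:

| $x$ | $(3k,3k)$ | $(3k+1,3k-1)$ | $\cdots$ | $(4k,2k)$ | $(4k-1,2k-\frac12)$ | $\cdots$ | $(0,0)$ |
|---|---|---|---|---|---|---|---|
| $g(x)$ | $12k$ | $12k-8$ | $\cdots$ | $4k$ | $4k-1$ | $\cdots$ | $0$ |

Four neighborhoods will be prominent. Let $\chi_i$ be the $i$-th unit vector, and put $\chi_0=0$ and $x_0=0$. Define
$$B_{\rm L}=\{x\mid x_i-x_j\le1\ (0\le i,j\le n)\},\qquad B_{\rm M}=B_{\rm L}^\circ=\operatorname{conv}\{\chi_i-\chi_j\mid 0\le i,j\le n\},$$
$$B_\infty=[-1,1]^n,\qquad B_1=B_\infty^\circ .$$
The vertices of $B_{\rm L}$ are the nonzero vectors $\pm\chi_X$, and its norm is the distance $d^+_\infty+d^-_\infty$ of [15].

### 1.2 Main Results

The first theorem needs no further assumption on $g$ or $B$.

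**Theorem 1.** *The function $g$ is $B$-exact if and only if $g^*$ is $(-B^\circ)$-exact.*

Thus the exact iteration bounds for L♮-convex and M♮-convex functions are conjugate forms of one statement (Section 2.3).

We call $g$ *locally polyhedral* if its restriction to every polytope is polyhedral. For such a function and $x\in\operatorname{dom}g$, the *tangent space* $W_g(x)$ is the linear space of all $v$ such that $t\mapsto g(x+tv)$ is finite and affine near $t=0$. The nonempty sets $\arg\min g_c$ are the *cells* of $g$. The point $x$ lies in the relative interior of exactly one cell, and $W_g(x)$ is the linear space parallel to that cell.

When $B$ is a polytope, a linear subspace $W$ is called **$B$-regular** if every proper face $F$ of $B$ satisfies
$$W\cap\operatorname{aff}F\ne\emptyset\ \Longrightarrow\ W\cap F\neq\emptyset .$$

**Theorem 2.** *Let $B$ be a polytope.*

(i) *A locally polyhedral function $g$ is $B$-exact if and only if all its tangent spaces are $B$-regular.*

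(ii) *Let $g$ be $C^2$ on $\mathbf R^n$ with positive definite Hessians. Then $g$ is $B$-exact if and only if, for every $x$ and every nonempty proper face $F$, the minimizer of $\langle\nabla^2g(x)v,v\rangle$ over $v\in\operatorname{aff}F$ lies in $F$.*

Much of the use of L♮-convexity comes from its closure under addition. In particular, an L♮-convex function may be restricted to a ball, as in Step S1, or penalized by a distance. To see which neighborhoods allow this, define a *location function* to be a proper function given by a finite sum
$$\sum_i\lambda_i\|x-p_i\|+\sum_j\delta_{q_j+r_jB}(x)\qquad(\lambda_i,r_j>0).$$

**Theorem 3.** *Suppose $B=-B$. Every location function is $B$-exact if and only if $B$ is linearly equivalent to $B_{\rm L}$, to $B_\infty$, or, when $n=3$, to $B_1$.*

Let $\mathcal E(B)$ be the class of polyhedral $B$-exact functions. In the next statement, sums and convolutions that are not proper are disregarded.

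**Corollary 4.** *Let $B=-B$ be a polytope.*

(i) *$\mathcal E(B)$ contains $\|\cdot\|$ and $\delta_B$ and is closed under addition if and only if $B$ is linearly equivalent to $B_{\rm L}$ or $B_\infty$.*

(ii) *$\mathcal E(B)$ contains $\|\cdot\|$ and $\delta_B$ and is closed under infimal convolution if and only if $B$ is linearly equivalent to $B_{\rm M}$ or $B_1$.*

(iii) *$\mathcal E(B_{\rm L})$ is the class of polyhedral L♮-convex functions, and $\mathcal E(B_{\rm M})$ is the class of polyhedral M♮-convex functions.*

The classes $\mathcal E(B_\infty)$ and $\mathcal E(B_1)$ are the signed counterparts of these two (Proposition 8). So the optimality of steepest descent, together with the stated closure properties, singles out the two basic classes of discrete convex analysis and their signed versions.

Special cases of Theorems 1 and 2(ii) have precedents outside discrete convex analysis. For least squares with the $\ell_1$-norm, conditions under which stagewise descent follows the regularization path are given in [1, 5]. Diagonal dominance plays a related role for the $\ell_\infty$-norm in the boundary lemma of [18]. For the identity Hessian, the condition in Theorem 2(ii) is a closed version of the notion of a *perfectly centered* polytope, whose invariance under polarity is shown in [4].

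Our theorems concern real variables. They imply the known lattice bounds for L♮- and M♮-convex functions, but we do not classify neighborhoods on $\mathbf Z^n$.

## 2 Analysis of Exact Functions

### 2.1 Conjugacy

We prove Theorem 1 by replacing (1) with a condition that is symmetric in $g$ and $g^*$.

Say that $d$ and $w$ are *aligned* if $\langle w,d\rangle=\|d\|\,\|w\|_*$. Given $(p,c)$, a *solution pair* is a pair $(x,y)$ such that $y\in\partial g(x)$ and the vectors $d=x-p$ and $w=c-y$ are aligned. Its *radius* is $r=\|d\|$ and its *slope* is $\lambda=\|w\|_*$. The subgradient inequality reads
$$g_c(z)\ge g_c(x)-\langle w,z-x\rangle\qquad(z\in\mathbf R^n).\tag{2}$$
Hence $x$ minimizes $g_c$ on $p+rB$.

Conversely, suppose that $\operatorname{dom}g$ meets the interior of $p+rB$. Then every minimizer on the boundary of this ball belongs to a solution pair, by the sum rule for subdifferentials. A minimizer in the interior is a global minimizer.

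For two solution pairs $(x,y)$ and $(x',y')$, monotonicity of $\partial g$ gives
$$0\le\langle w'-w,d-d'\rangle=\langle w',d\rangle+\langle w,d'\rangle-r\lambda-r'\lambda'\le(r'-r)(\lambda-\lambda').\tag{3}$$
Thus $r<r'$ implies $\lambda\ge\lambda'$. If $\lambda=\lambda'$, equality holds throughout (3), so $d$ and $w'$ are aligned.

**Proposition 5.** *The function $g$ is $B$-exact if and only if the following holds.*

(A) *For every $(p,c)$ and all solution pairs $(x,y)$, $(x',y')$ with $r<r'$ and $\lambda>\lambda'$, the vectors $x-p$ and $c-y'$ are aligned.*

*Proof.* [Exactness implies (A)] We may assume $r>0$. By (1), there is $z\in x+(r'-r)B$ with $g_c(z)=g_c(x')$. Inequality (2) for $(x',y')$ gives
$$\langle w',z-p\rangle\ge\langle w',x'-p\rangle=\lambda'r'.$$
Since $\langle w',z-x\rangle\le\lambda'(r'-r)$, we obtain $\langle w',x-p\rangle\ge\lambda'r$, as required.

[(A) implies exactness] Let $x$ minimize $g_c$ on $p+rB$, and let $s>0$.

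Assume first that $\operatorname{dom}g$ meets the interior of $p+rB$. If $x$ is a global minimizer, then (1) is clear. Otherwise $d=x-p$ has norm $r$, and there is a solution pair $(x,y)$. For $0\le\theta\le1$ put
$$p_\theta=x-\theta d,\qquad K_\theta=p_\theta+(\theta r+s)B .$$
These balls increase with $\theta$, from $K_0=x+sB$ to $K_1=p+(r+s)B$. Moreover, $(x,y)$ is a solution pair of radius $\theta r$ for $(p_\theta,c)$.

Fix $\theta>0$ and let $x'$ minimize $g_c$ on $K_\theta$. We claim that $x'$ also minimizes $g_c$ on $K_1$. This is clear if $x'$ is a global minimizer. Otherwise, since $x$ is interior to $K_\theta$, there is a solution pair $(x',y')$ of radius $\theta r+s$ for $(p_\theta,c)$. By (A) and (3), the vectors $d$ and $w'=c-y'$ are aligned. Therefore
$$\max_{z\in K_\eta}\langle w',z\rangle=\langle w',x\rangle+s\lambda'\qquad\text{for every }\eta\in[0,1].$$
The vector $x'$ attains this maximum for $\eta=\theta$, and hence for $\eta=1$. The claim follows from (2). Letting $\theta\downarrow0$ and using lower semicontinuity, we obtain (1).

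In the general case, take $r_k\downarrow r$, and let $x_k$ minimize $g_c(z)+\|z-x\|_2^2$ on $p+r_kB$. Then
$$\|x_k-x\|_2^2\le m_c(p,r)-m_c(p,r_k)\to0 .$$
The vector $x_k$ minimizes $g_{c_k}$ on $p+r_kB$, where $c_k=c-2(x_k-x)\to c$. The first case gives
$$m_{c_k}(x_k,s)=m_{c_k}(p,r_k+s)\le m_{c_k}(p,r+s).$$
Passing to the limit proves (1). □

*Proof of Theorem 1.* Apply the definitions to $g^*$ and $-B^\circ$, with center $c$ and linear term $p$. Then $(y,x)$ is a solution pair exactly when $(x,y)$ is one for the original data, and radius and slope are interchanged. So (A) for $g^*$ says that
$$\langle p-x,y'-c\rangle=\|x-p\|\,\|c-y'\|_*$$
whenever $\lambda'<\lambda$ and $r'>r$. This is (A) for $g$. □

### 2.2 Local Criteria

Let $B$ be a polytope. Write $B=\{v\mid\ell(v)\le1\ (\ell\in\mathcal L)\}$, where $\mathcal L$ contains one linear form for each facet. For a nonempty face $G$, possibly $B$ itself, let $\mathcal L(G)$ be the set of forms equal to $1$ on $G$, and put
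$$B_G=\{v\mid\ell(v)\le1\ (\ell\in\mathcal L(G))\},\qquad T_G=\{v\mid\ell(v)\le0\ (\ell\in\mathcal L(G))\}.$$
The nonempty faces of $B_G$ correspond to the faces $F\supseteq G$ of $B$, and corresponding faces have the same affine hull. We say that $z\in B_G$ has *type $F$* if it lies in the relative interior of the face corresponding to $F$. The linear space parallel to $F$ is denoted by $L_F$.

**Lemma 6.** *Suppose that, for all $c$, all $G$, and all $x\in\operatorname{dom}g$ minimizing $g_c$ on $x+T_G$, we have*
$$m_c(x,t)\le\inf\{g_c(z)\mid z\in x+tB_G\}\quad\text{for all sufficiently small }t>0.\tag{4}$$
*Then $g$ is $B$-exact.*

*Proof.* Let $x\in\operatorname{dom}g$ minimize $g_c$ on $p+rB$, and let $S$ be the set of $s\ge0$ satisfying (1). Both sides of (1) are finite, convex and lower semicontinuous in $s\in[0,\infty)$, hence continuous. So $S$ is closed, and $0\in S$.

Take $s\in S$ and a minimizer $x'$ of $g_c$ on $x+sB$. It also minimizes $g_c$ on $p+(r+s)B$. Let $G$ be the smallest face containing $(x'-p)/(r+s)$. By convexity, $x'$ minimizes $g_c$ on $x'+T_G$. Since $p+(r+s+t)B\subseteq x'+tB_G$, condition (4) gives
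$$m_c(x,s+t)\le m_c(x',t)\le m_c(p,r+s+t)$$
for all small $t>0$. Thus $S$ contains a right neighborhood of each of its points, and $S=[0,\infty)$. □

#### 2.2.1 Locally Polyhedral Functions

*Proof of Theorem 2(i).* [Sufficiency] We verify (4). Let $\varphi$ be the directional derivative of $g_c$ at $x$. It is polyhedral, positively homogeneous, and nonnegative on $T_G$. We have $g_c(x+v)\ge g_c(x)+\varphi(v)$, with equality for small $v$.

Since $T_G$ is the recession cone of $B_G$, the set $P$ of minimizers of $\varphi$ on $B_G$ is a nonempty polyhedron. It suffices to show $P\cap B\neq\emptyset$.

Choose $z$ in a minimal face of $P$, and let $F$ be its type. If $F=B$, then $z$ minimizes $\varphi$ globally, so $\varphi(z)=0$ and $0\in P$.

Otherwise put $W=W_\varphi(z)$. This space contains $z$ by homogeneity. It equals $W_g(x+tz)$ for small $t>0$, and so it is $B$-regular. Let $v\in W\cap L_F$. A short segment $[z-\varepsilon v,z+\varepsilon v]$ lies in $B_G$, and $\varphi$ is affine on it. Hence the segment lies in $P$. By the choice of $z$, the vector $v$ belongs to the lineality space of $P$. Therefore
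$$W\cap\operatorname{aff}F=z+(W\cap L_F)\subseteq P .$$
By regularity, this set contains a point of $F$.

[Necessity] Let $x\in\operatorname{dom}g$ and $W=W_g(x)$, and let $C=\arg\min g_y$ be the cell containing $x$ in its relative interior. Let $F$ be a proper face and $z\in W\cap\operatorname{aff}F$. Choose $d$ in the relative interior of $F$, and choose $w$ with $\|w\|_*=1$ whose set of maximizers on $B$ is $F$. Put $p=x-d$ and $c=y+w$.

For small $s\ge0$, the set $C\cap(p+(1+s)F)$ contains $x+sz$. Since $g_c=g_y-\langle w,\cdot\rangle$, this nonempty set is exactly the set of minimizers of $g_c$ on $p+(1+s)B$. In particular, $x$ is a minimizer for $s=0$. For small $s>0$, exactness gives a minimizer $x+sz'$ with $z'\in B$. Then $z'\in W$ and $\langle w,z'\rangle=1$, so $z'\in W\cap F$. □

#### 2.2.2 Smooth Functions

*Proof of Theorem 2(ii).* Suppose that $\nabla g_c(x)\perp L_F$ for a proper face $F$. The implicit function theorem gives a $C^1$ curve $\xi$, defined near $0$, with
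$$\xi(0)=x,\qquad \xi(t)\in x+t\operatorname{aff}F\ \ (t\ne0),\qquad\nabla g_c(\xi(t))\perp L_F .\tag{5}$$
For $t>0$, the point $\xi(t)$ is the unique minimizer of $g_c$ on $x+t\operatorname{aff}F$. Differentiating (5) gives $\xi'(t)\in\operatorname{aff}F$ and $\nabla^2g(\xi(t))\xi'(t)\perp L_F$. That is, $\xi'(t)$ minimizes the Hessian form at $\xi(t)$ on $\operatorname{aff}F$.

[Sufficiency] Let $x$ minimize $g_c$ on $x+T_G$. It is the unique minimizer, so $g_c$ has no nonzero direction of recession in $T_G$. Hence $g_c$ has bounded level sets on $x+B_G$. It has a unique minimizer $x_t$ on $x+tB_G$, and $x_t\to x$ as $t\downarrow0$.

There are finitely many faces. So for every sufficiently small $t$, the type $F$ of $(x_t-x)/t$ also occurs along a sequence of parameters tending to $0$. Along that sequence the gradient of $g_c$ is orthogonal to $L_F$, whence $\nabla g_c(x)\perp L_F$.

If $F=B$, then $x$ is a global minimizer. Otherwise $x_t=\xi(t)$ for the curve (5). The hypothesis gives $\xi'\in F$, so $x_t\in x+tF\subseteq x+tB$. In both cases (4) holds.

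[Necessity] Given $x$ and $F$, choose $d$ in the relative interior of $F$ and $w$ in the relative interior of the normal cone of $F$. Put $p=x-d$ and $c=\nabla g(x)+w$, and take the curve (5).

For small $t>0$, we have $\xi(t)\in p+(1+t)F$, and $-\nabla g_c(\xi(t))$ lies in the normal cone of $F$. So $\xi(t)$ is the unique minimizer on $p+(1+t)B$, as $x$ is on $p+B$. Exactness gives $\xi(t)\in x+tB$. Thus $\xi'(0)\in B\cap\operatorname{aff}F=F$. □

For strictly convex neighborhoods, such as the $\ell_q$-balls with $1<q<\infty$, the situation is rigid.

**Proposition 7.** *Let $n\ge2$ and let $B$ be strictly convex. If some $C^2$ function on $\mathbf R^n$ with positive definite Hessians is $B$-exact, then $B$ is an ellipsoid centered at the origin.*

*Proof.* Fix $q$, and put $c=\nabla g(q)$ and $Q=\nabla^2g(q)$. Let $\|d\|=1$ and $0<s<1$, and let $x$ minimize $g_c$ on $q-d+(1-s)B$. Exactness gives $q\in x+sB$. Strict convexity of $B$ then forces $x=q-sd$.

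Hence $-\nabla g_c(q-sd)$ is normal to $B$ at $d$. Dividing by $s$ and letting $s\downarrow0$ shows that $Qd$ is normal to $B$ at $d$. For boundary points $d$ and $d'$ it follows that
$$|\langle Qd',d'\rangle-\langle Qd,d\rangle|\le\langle Q(d'-d),d'-d\rangle .$$
So $\langle Qd,d\rangle$ is constant along every rectifiable curve in the boundary of $B$, and hence on the whole boundary. □

### 2.3 The Neighborhoods of Discrete Convex Analysis

Let $B$ be a polytope. Applying Theorems 1 and 2(i) to $\delta_W$, whose conjugate is $\delta_{W^\perp}$, we obtain
$$W\text{ is }B\text{-regular}\iff W^\perp\text{ is }B^\circ\text{-regular}.\tag{6}$$

**Proposition 8.** *With indices ranging over $\{0,\dots,n\}$, a subspace is*

(i) *$B_{\rm L}$-regular if and only if it is defined by equations $x_i=x_j$;*

(ii) *$B_\infty$-regular if and only if it is defined by equations $x_i=\pm x_j$;*

(iii) *$B_{\rm M}$-regular if and only if it is spanned by vectors $\chi_i-\chi_j$;*

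(iv) *$B_1$-regular if and only if it is spanned by vectors $\chi_i\pm\chi_j$.*

*Proof.* By (6), it suffices to prove (i) and (ii). We may assume $W\ne\{0\}$.

[Proof of (i)] Let $\tilde W\subseteq\mathbf R^{n+1}$ be spanned by $\{0\}\times W$ and the all-ones vector $\mathbf 1$. The faces of $B_{\rm L}$ are indexed by pairs of disjoint nonempty sets $S,T\subseteq\{0,\dots,n\}$. Regularity says that if $\tilde W$ contains a vector equal to $1$ on $S$ and to $0$ on $T$, then it contains such a vector with all entries in $[0,1]$. For a subspace of the stated form, this follows by truncating the entries to $[0,1]$.

Conversely, let $W$ be regular. Choose coordinates $x_i$ $(i\in I)$ that form a basis of the dual space of $\tilde W$, and write $x_j=\sum_{i\in I}\alpha_{ji}x_i$ on $\tilde W$. Taking $S=\{i\}$ and $T=I\setminus\{i\}$ shows $\alpha_{ji}\ge0$. This holds for every choice of $I$.

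If $\alpha_{ji},\alpha_{ji'}>0$ with $i\ne i'$, then exchanging $i$ for $j$ produces a negative coefficient. So each $x_j$ has at most one nonzero coefficient, and it equals $1$ because $\mathbf 1\in\tilde W$.

[Proof of (ii)] Truncation to $[-1,1]$ proves sufficiency. Conversely, choose a basis of coordinates $x_i$ $(i\in I)$ on $W$. The faces $\{x_i=\sigma_i\ (i\in I)\}$, for all sign vectors $\sigma$, give $\sum_i|\alpha_{ji}|\le1$. If $\alpha_{ji}\ne0$, the same inequality after exchanging $i$ for $j$ reads
$$1+\sum_{k\ne i}|\alpha_{jk}|\le|\alpha_{ji}|.$$
Hence $x_j=\pm x_i$ on $W$. □

*Proof of Corollary 4(iii).* We use two facts from [9, Chapters 7 and 8]. A polyhedral convex function is L♮-convex if and only if each of its cells is defined by inequalities $x_i-x_j\le\gamma_{ij}$ $(0\le i,j\le n)$. The conjugates of these functions are exactly the polyhedral M♮-convex functions.

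A polyhedron has such a description if and only if the linear spaces parallel to its faces are as in Proposition 8(i). Faces of cells are cells. So the claim for $B_{\rm L}$ follows from Theorem 2(i), and the claim for $B_{\rm M}$ from Theorem 1. □

The lattice theorems follow as well. The convex extension of an L♮-convex function on $\mathbf Z^n$ is locally polyhedral, and its cells are integral L♮-convex polyhedra [9]. So it is $B_{\rm L}$-exact. For integral $p$, each cell meets $p+B_{\rm L}$ in an integral polytope, so the minimum on this ball is attained at some $p\pm\chi_X$. Murota's algorithm is therefore an instance of the algorithm in Section 1.1 with $r=1$, which gives the iteration count of [15]. The same argument applies to M♮-convex functions and $B_{\rm M}$, because the intersection of two integral M♮-convex polyhedra is integral [9].

The criterion also yields a single neighborhood that serves both classes.

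**Proposition 9.** *Let $H=\{x\in\mathbf R^{n+1}\mid\sum_ix_i=0\}$ and $\Delta=\{x\in H\mid x_i\ge-1\text{ for all }i\}$. The class of $\Delta$-exact functions on $H$ is closed under conjugation. It contains the restrictions to $H$ of all polyhedral L-convex functions, and all polyhedral M-convex functions with domain in $H$.*

*Proof.* Within $H$ we have $-\Delta^\circ=\Delta/(n+1)$, so the first claim follows from Theorem 1.

A tangent space $W$ of a restricted L-convex function consists of the vectors of $H$ that are constant on the blocks of some partition. Suppose that $W$ contains a vector equal to $-1$ on a nonempty set $T$. Since its entries sum to zero, some block is disjoint from $T$. Assign $-1$ to the blocks that meet $T$, and a suitable common positive value to the other blocks. This gives a point of $W$ in the face $\{x\in\Delta\mid x_i=-1\ (i\in T)\}$. So $W$ is $\Delta$-regular.

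The tangent spaces of M-convex functions are the orthogonal complements in $H$ of such spaces, and (6) applies. □

## 3 Analysis of Neighborhoods

In this section we assume $B=-B$.

### 3.1 Reduction to Polytopes

**Lemma 10.** *If $\delta_B$ is $B$-exact, then $B$ is a polytope.*

*Proof.* Let $z$ be a boundary point at which $B$ has a unique supporting hyperplane $\{\ell=1\}$. The sets $C_t=t(B-z)$ have $B$-exact indicator functions. They increase with $t$, and the closure of their union is $C=\{\ell\le0\}$.

Fix $w\in\mathbf R^n$, and consider the continuous concave function
$$h(\tau)=\max\{\langle w,d\rangle\mid d\in B,\ \ell(d)=\tau\}\qquad(-1\le\tau\le1).$$
We show that $h$ is affine on $[0,\tau]$ for every $\tau\in(0,1)$. Adding a multiple of $\ell$ to $w$ changes $h$ by a linear function. So we may assume that $h$ is strictly increasing on $[-1,\tau]$.

Choose $p$ with $\ell(p)=-\tau$. For large $t$, let $x_t$ maximize $\langle w,\cdot\rangle$ on $C_t\cap(p+B)$. By exactness, some $x'_t\in x_t+B$ maximizes it on $C_t\cap(p+2B)$.

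Let $(x,x')$ be a limit point as $t\to\infty$. The interiors of both balls meet the interior of $C$, so $x$ and $x'$ are maximizers on $C\cap(p+B)$ and $C\cap(p+2B)$, respectively. By monotonicity of $h$, we have $\ell(x)=\ell(x')=0$. Since $x'-x\in B$,
$$2h(\tau/2)=\langle w,x'-p\rangle=\langle w,x-p\rangle+\langle w,x'-x\rangle\le h(\tau)+h(0).$$
Hence $h$ is affine on $[0,\tau]$, and therefore on $[0,1]$.

Since $w$ is arbitrary, $B\cap\{\ell\ge0\}$ is the convex hull of its sections at $\ell=0$ and $\ell=1$. By symmetry, $\ell$ takes only the values $0,\pm1$ at extreme points of $B$.

The body $B$ is the intersection of its tangent half-spaces [14, Theorem 18.8]. So there are $n$ linearly independent forms $\ell$ of this kind, and $B$ has at most $3^n$ extreme points. □

### 3.2 Classification

The case $n=1$ of Theorem 3 is trivial. So let $n\ge2$, and let $B$ be a polytope with facet forms $\mathcal L=-\mathcal L$.

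Two forms are *adjacent* if their facets meet in a face of dimension $n-2$. Equivalently, they are the only two forms equal to $1$ at some point of $B$. This relation is the graph of $B^\circ$. It is connected, and each form together with its neighbors spans the dual space. Put
$$\mathcal A=\mathcal L\cup\{\ell-\ell'\mid\ell,\ell'\text{ adjacent}\}.$$
A *flat* is an intersection of kernels of members of $\mathcal A$.

**Lemma 11.** *Every location function is $B$-exact if and only if every flat is $B$-regular.*

*Proof.* By Theorem 2(i), it suffices to show that the tangent spaces of location functions are exactly the flats. A sum of convex functions is affine on a segment only if every summand is. Therefore
$$W_{g_1+g_2}(x)=W_{g_1}(x)\cap W_{g_2}(x).\tag{7}$$

The tangent spaces of $\delta_B$ are the spaces $L_F$, which are flats. Those of $\|\cdot\|$ are $\{0\}$ and the linear spans of the proper faces $F$. The span of $F$ is defined by equating all forms in $\mathcal L(F)$. It is a flat because $\mathcal L(F)$ is connected under adjacency.

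Each kernel of a member of $\mathcal A$ occurs in one of these two lists. Translating the relevant points to the origin and applying (7), we obtain every flat. □

For $e\in\mathcal L$, a *frame at $e$* is a list $b_1,\dots,b_{n-1}$ of neighbors of $e$ such that $e,b_1,\dots,b_{n-1}$ is a basis. Any set of neighbors that is linearly independent together with $e$ extends to a frame.

**Lemma 12.** *Suppose that every flat is $B$-regular.*

(i) *In any basis chosen from $\mathcal L$, every member of $\mathcal L$ has coefficients in $\{0,\pm1\}$. The vectors of the dual basis lie in $B$.*

(ii) *For every frame at $e$, each member of $\mathcal L$ is, up to sign, one of*
$$e,\qquad b_i,\qquad b_i-e,\qquad b_i-b_j,\qquad b_i+b_j-e\qquad(i\ne j).\tag{8}$$
*If $i\ne j$ and $b_i+b_j-e\notin\mathcal L$, then $b_i$ and $b_j$ are adjacent.*

(iii) *If $\ell,\ell',\ell-\ell'\in\mathcal L$, then $\ell$ and $\ell'$ are adjacent.*

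(iv) *Either $\ell-\ell'\in\mathcal L$ for all adjacent $\ell,\ell'$, or $\ell(v)=\pm1$ for all $\ell\in\mathcal L$ and all vertices $v$ of $B$.*

*Proof.* Let $u$ span a one-dimensional flat, and let $\ell\in\mathcal L$ satisfy $\ell(u)\ne0$. By regularity, $u/\ell(u)$ lies on the facet of $\ell$. Thus
$$\ell(u)\in\{0,\pm\|u\|\}\qquad\text{for all }\ell\in\mathcal L.\tag{9}$$

[Proof of (i)] Apply (9) to the vectors of the dual basis.

[Proof of (ii)] Consider a point $u$ with $e(u)=1$ and $b_i(u)\in\{0,1\}$ for all $i$. It spans a flat, since each $b_i$ and each $e-b_i$ belongs to $\mathcal A$. By (9), $u\in B$.

So every member $\mu e+\sum_i\alpha_ib_i$ of $\mathcal L$ satisfies
$$\Big|\mu+\sum_{i\in I}\alpha_i\Big|\le1\qquad\text{for every index set }I.$$
Its coefficients lie in $\{0,\pm1\}$ by (i). This leaves only the forms in (8).

Now take the point at which $e=\frac12$, $b_i=b_j=1$, and $b_k=\frac14$ for all other $k$. There, every form in (8) other than $b_i$, $b_j$ and $b_i+b_j-e$ has absolute value less than $1$. This proves the last assertion.

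[Proof of (iii)] The face $\{x\in B\mid\ell(x)=\ell'(x)=1\}$ contains the vector dual to $\ell$ in any basis from $\mathcal L$ that includes $\ell$ and $\ell-\ell'$. In particular, it is nonempty.

If $\ell''\in\mathcal L$ is independent of $\ell$ and $\ell'$, we can include it in this basis. So $\ell''$ vanishes somewhere on the face. By (i), the only members of $\mathcal L$ in the span of $\ell$ and $\ell'$ are $\pm\ell$, $\pm\ell'$ and $\pm(\ell-\ell')$. Hence the face lies in exactly two facets.

[Proof of (iv)] Let $a\in\mathcal A$. A vertex $v$ with $0<a(v)<\|a\|_*$ has an edge along which $a$ increases. The affine hull of that edge meets $\ker a$, but the edge does not, contrary to regularity. By symmetry,
$$a(v)\in\{0,\pm\|a\|_*\}\qquad\text{for every vertex }v.\tag{10}$$
In particular, the members of $\mathcal L$ take values in $\{0,\pm1\}$ at the vertices. So $\|\ell-\ell'\|_*\in\{1,2\}$ for adjacent $\ell,\ell'$. Call the pair *short* or *long* accordingly.

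For a long pair, (10) shows that $\ell(v)$ and $\ell'(v)$ have the same parity at every vertex.

For a short pair, $\ell-\ell'$ lies on the boundary of $B^\circ$. It is therefore a convex combination of linearly independent members of $\mathcal L$. The coefficients are integers by (i), so $\ell-\ell'\in\mathcal L$.

Suppose that $(e,b)$ is short. By (iii), $b$ and $b-e$ are adjacent. Their common face has dimension $n-2$ and lies in $\{e=0,\ b=1\}$, so its vertices span $\ker e$. If $(e,b')$ were long, then $b'$ would vanish at all these vertices. It would then be proportional to $e$, which is impossible for a neighbor of $e$.

Thus no form belongs to both a short pair and a long pair. By connectivity, all pairs are short or all are long. In the second case, all forms have the same parity at any given vertex, and some form equals $1$ there. □

*Proof of Theorem 3.* [Necessity] By Lemmas 10 and 11, $B$ is a polytope and Lemma 12 applies. Fix $e\in\mathcal L$ and a frame at $e$, and write $\ell_{ij}=b_i+b_j-e$. We treat the two cases of Lemma 12(iv).

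*Case 1: the difference of any two adjacent forms lies in $\mathcal L$.*

Then $e-b_i\in\mathcal L$, and it is adjacent to $e$ by Lemma 12(iii). So any $b_i$ may be replaced by $e-b_i$ in the frame.

By Lemma 12(ii), for $i\neq j$ we have $\ell_{ij}\in\mathcal L$ or $b_i-b_j\in\mathcal L$. Since $\ell_{1j}=b_1-(e-b_j)$, we can make such replacements so that $b_1-b_j\in\mathcal L$ for all $j\ne1$.

Now suppose that $\ell_{ij}\in\mathcal L$ for some $i\ne j$. We have
$$b_1=\tfrac12\big[(b_1-b_i)+(b_1-b_j)+\ell_{ij}+e\big].$$
The nonzero terms in the bracket are linearly independent members of $\mathcal L$, which contradicts Lemma 12(i). Therefore
$$\mathcal L=\{\pm e,\ \pm b_i,\ \pm(b_i-e),\ b_i-b_j\ (i\ne j)\}.$$
In the coordinates $e,b_1,\dots,b_{n-1}$, this says that $B=B_{\rm L}$.

*Case 2: all forms take the values $\pm1$ at the vertices.*

The forms $b_i-e$ and $b_i-b_j$ are even at the vertices, so they are not in $\mathcal L$. If no $\ell_{ij}$ belongs to $\mathcal L$, then (8) shows that $B=B_\infty$ in the coordinates $e,b_1,\dots,b_{n-1}$.

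Suppose that $\ell_{ij}\in\mathcal L$. If $n=3$, choose coordinates with
$$e=x_1+x_2+x_3,\qquad b_1=x_1+x_2-x_3,\qquad b_2=x_1-x_2+x_3 .$$
Then $\ell_{12}=x_1-x_2-x_3$, and $B=B_1$.

If $n\ge4$, choose $k\notin\{i,j\}$. Consider the point at which $e=1$, $b_i=b_j=0$, and all other members of the frame equal $\frac12$. It shows that $-\ell_{ij}$ is adjacent to $e$. So we may replace $b_j$ by $-\ell_{ij}$ in the frame.

The form $\ell_{jk}=b_k-b_i+\ell_{ij}$ involves three members of the new frame, so $\ell_{jk}\notin\mathcal L$ by (8). Likewise $\ell_{ik}\notin\mathcal L$. By Lemma 12(ii), $b_k$ is adjacent to $b_i$ and $b_j$, and it is also adjacent to $e$.

Extend $e,b_i,b_j$ to a frame at $b_k$. The form $\ell_{ij}$ involves three members of that frame, which contradicts (8).

[Sufficiency] We use Lemma 11 and Proposition 8. For $B_{\rm L}$, all members of $\mathcal A$ have the form $x_i-x_j$. For $B_\infty$, they have the form $\pm x_i\pm x_j$. In both cases the index $0$ is allowed, and all flats are regular.

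For $B_1$ with $n=3$, the kernels are the seven planes $x_i=0$ and $x_1\pm x_2\pm x_3=0$. These planes and their pairwise intersections are spanned by vectors $\chi_i$ and $\chi_i\pm\chi_j$. So again all flats are regular. □

*Proof of Corollary 4(i) and (ii).* If $\mathcal E(B)$ has the properties in (i), then it contains all location functions, and Theorem 3 applies. The octahedron is excluded: the planes $x_1=x_2$ and $x_2=x_3$ are $B_1$-regular, but their intersection is not.

Conversely, for $B_{\rm L}$ and $B_\infty$ the regular subspaces are closed under intersection by Proposition 8. Hence $\mathcal E(B)$ is closed under addition by (7). It contains $\|\cdot\|$ and $\delta_B$ by Theorem 3.

Conjugation maps $\mathcal E(B)$ onto $\mathcal E(B^\circ)$ by Theorem 1. It interchanges sums and infimal convolutions of polyhedral functions, and it sends $\|\cdot\|$ and $\delta_B$ to $\delta_{B^\circ}$ and $\|\cdot\|_*$. So (ii) follows from (i). □

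### 3.3 Classes That Need Not Contain the Norm

Theorem 3 concerns classes that contain the norm and the indicator function of its ball. Without this assumption we do not have a classification. There is, however, a sharp bound on the number of hyperplane directions across which the functions of the class can bend.

**Proposition 13.** *Let $B=-B$ be a polytope, and let $\mathcal C\subseteq\mathcal E(B)$ be closed under addition and translation. Then at most $n^2$ hyperplanes occur as tangent spaces of members of $\mathcal C$. The class $\mathcal E(B_\infty)$ attains this bound.*

*Proof.* Take finitely many such hyperplanes. By (7) and Theorem 2(i), all their intersections are regular.

We may factor out their common intersection and replace $B$ by its projection. Regularity is preserved, because each face of the projection is the image of a face of $B$. So assume that the normals span the dual space.

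Let $P$ be a two-dimensional intersection, and use two facet forms that are independent on $P$ as coordinates. The argument for (9) shows that every regular line in $P$ has direction $(1,0)$, $(0,1)$ or $(1,\pm1)$. Hence every cross ratio of four distinct points in a rank-two contraction of the configuration of normals lies in $\{-1,\frac12,2\}$.

A representation can be normalized to lie in the partial field generated by its cross ratios [13]. Here this means that all its nonzero minors become signed powers of $2$. So the matroid of the normals is representable over both $\mathrm{GF}(3)$ and $\mathrm{GF}(5)$. By Kung's theorem [7], a simple matroid of rank at most $n$ with this property has at most $n^2$ elements.

For $B_\infty$, Proposition 8(ii) gives exactly $n^2$ regular hyperplanes. □

We leave open whether every class $\mathcal C$ as in Proposition 13 is contained in $\mathcal E(B_\infty)$ after a linear change of coordinates.
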